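# Exact subdifferential calculus below the G-subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ioffe proved that the approximate $G$-subdifferential of lower semicontinuous functions is tight, geometrically consistent and trusted on all Banach spaces. He also proved for it the sum rule, under the linear metric qualification condition, and the marginal function rule, when the solution mapping is semicompact on a neighborhood of the point. We prove all of this for a smaller subdifferential, which is strictly smaller on $\ell_\infty$. Without the marginal function rule, we obtain a subdifferential that is strictly smaller on every infinite dimensional space. If geometric consistence is not required either, we obtain one that equals the derivative at points of Fréchet differentiability and whose sum rule needs the metric inequality only up to $o(\|x-\bar x\|)$. In the opposite direction, Ioffe's full list of properties determines the $G$-subdifferential on separable spaces, with no closedness assumption. Moreover, no subdifferential obeying both rules on all Banach spaces agrees with the limiting Fréchet subdifferential on all Asplund spaces.

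**Keywords.** Banach space, subdifferential calculus, $G$-subdifferential, metric qualification condition, marginal function, uniqueness.

**2020 Mathematics Subject Classification.** 49J52, 49J53, 46B26.

## 1 Introduction

The approximate $G$-subdifferential $\partial_G$ is the standard nonconvex subdifferential with an exact calculus on arbitrary Banach spaces. That calculus, begun in [6], is stated in Theorems 10.12–10.14 of Ioffe's paper [8]. Its central result is the inclusion
$$\partial_G(f_1+\dots+f_k)(\bar x)\subset \partial_Gf_1(\bar x)+\dots+\partial_Gf_k(\bar x)$$
for lower semicontinuous functions satisfying the linear metric qualification condition.

Minimality and uniqueness theorems [5, 7, 8] suggest that $\partial_G$ cannot be replaced here by anything smaller. These theorems, however, compare it only with subdifferentials that have closed graphs. Smaller objects without that property were introduced by Michel and Penot [10] and by Treiman [12, 13]. The former is convex-valued and need not lie in $\partial_G$. The latter was developed in finite dimensional and smooth spaces.

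We ask how small a subdifferential can be if it is to keep Ioffe's calculus on all Banach spaces. An element of $\partial_Gf(\bar x)$ supports $f$ approximately on small balls near $\bar x$, and nothing links the centers of these balls to their radii. We show that such a link can be imposed and survives summation. This gives three subdifferentials between the Fréchet subdifferential and $\partial_G$:
$$\partial_F\subset\partial_\ell\subset\partial_e\subset\partial_c\subset\partial_G .$$
All three are tight and trusted on every Banach space. Their other properties, in the terminology of §2, are as follows.

| | Hypothesis of the sum rule | Geometric consistence | Marginal function rule | Differs from $\partial_G$ on |
|---|---|---|---|---|
| $\partial_c$ (Theorem 7.2) | metric qualification | yes | yes | $\ell_\infty$ |
| $\partial_e$ (Theorem 6.4) | metric qualification | yes | no | every infinite dimensional space |
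| $\partial_\ell$ (Theorem 6.2) | metric qualification to first order | not claimed | no | every nonzero space |

The three sum rules and Ioffe's are cases of one result, Theorem 4.2.

The first line of the table cannot be improved on separable spaces. There, any tight and geometrically consistent subdifferential obeying both rules equals $\partial_G$ on all lower semicontinuous functions (Theorem 8.1). Nor can the limiting Fréchet subdifferential be extended from Asplund spaces to all Banach spaces with both rules preserved (Theorem 8.2).

Part 1 contains the general theory: definitions (§2), the construction (§3), the sum rule (§4), and bounds for any subdifferential obeying both rules (§5). Part 2 treats $\partial_\ell$ and $\partial_e$ (§6), $\partial_c$ (§7), and the two classical subdifferentials (§8). Earlier work and open questions are discussed in §9.

**Notation.** Spaces are real Banach spaces, and products carry the sum norm. Functions take values in $(-\infty,+\infty]$ and are lower semicontinuous (l.s.c.) near the point considered. We write $\mathcal F(X)$ for the set of finite dimensional subspaces of $X$, $B_X$ for the closed unit ball, $d_S$ for the distance to $S$, and $\operatorname{Ind}_S$ for the indicator of $S$. We put $\alpha^\pm=\max\{\pm\alpha,0\}$, coordinatewise for vectors.

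# Part 1. General theory

## 2 Basic definitions

**Definition 2.1** ([8]). A *subdifferential* assigns to $f$ and $x\in X$ a set $\partial f(x)\subset X^*$, subject to the following conditions.

- (S1) It is empty when $f(x)=+\infty$.
- (S2) It depends only on the germ of $f$ at $x$.
- (S3) For convex $f$ it is the subdifferential of convex analysis.
- (S4) It contains $0$ when $x$ is a local minimizer with $f(x)$ finite.
- (S5a) If $f(x)=\lambda g(Ax+b)+\langle u^*,x\rangle+\alpha$, with $\lambda>0$ and $A$ a bounded linear surjection, then $\partial f(x)=\lambda A^*\partial g(Ax+b)+u^*$.
- (S5b) If $f(x,y)=f_1(x)+f_2(y)$, then $\partial f(x,y)\subset\partial f_1(x)\times\partial f_2(y)$.
- (S6) If $f$ is $K$-Lipschitz near $x$ for some equivalent norm, then the elements of $\partial f(x)$ have dual norm at most $K$.

The associated normal cone is $N(S,x)=\partial\operatorname{Ind}_S(x)$.

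**Definition 2.2.** A subdifferential is *tight* if the following holds for all $x^*\in\partial f(x)$, $L\in\mathcal F(X)$ and $\varepsilon>0$. There is a $w$ with $\|w-x\|<\varepsilon$ and $|f(w)-f(x)|<\varepsilon$ such that $f(w+h)-\langle x^*,h\rangle+\varepsilon\|h\|$ has a local minimum on $L$ at $h=0$.

It is *geometrically consistent* if, for every $x\in\operatorname{dom}f$, the cone $N=N(\operatorname{epi}f,(x,f(x)))$ satisfies:

- (a) $\gamma\le0$ for all $(x^*,\gamma)\in N$;
- (b) if $f$ is Lipschitz near $x$ and $(x^*,0)\in N$, then $x^*=0$;
- (c) $(x^*,-1)\in N$ if and only if $x^*\in\partial f(x)$.

Definition 2.10 of [8] also mentions points above the graph. We omit them because $\partial_G$ itself does not satisfy that clause. For example, if $f(0)=0$ and $f=1$ elsewhere on $\mathbb R$, then $(0,-1)$ is a $G$-normal to $\operatorname{epi}f$ at $(0,1)$.

Suppose that $f+g$ has a local minimum at $x$ and that $g$ is Lipschitz. Being *trusted* means that an approximate form of $0\in\partial f(x)+\partial g(x)$ always holds in this situation [8, Definition 2.12]. We shall prove the exact inclusion.

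**Definition 2.3** (The two calculus rules). A sum $f=f_1+\dots+f_k$, finite at $\bar x$, satisfies the *metric qualification condition* if, for some $K>0$,
$$d_{\operatorname{epi}f}\Big(x,\sum_i\alpha_i\Big)\le K\sum_i d_{\operatorname{epi}f_i}(x,\alpha_i)\tag{2.1}$$
for all $x$ near $\bar x$ and $\alpha_i$ near $f_i(\bar x)$. The *sum rule* is:

**(Σ)** Under (2.1), $\partial f(\bar x)\subset\partial f_1(\bar x)+\dots+\partial f_k(\bar x)$.

Next let $\varphi$ be l.s.c. on $X\times Y$, and put
$$f(x)=\inf_y\varphi(x,y),\qquad M(x)=\{y:\varphi(x,y)=f(x)<\infty\}.$$
The mapping $M$ is *semicompact* at $x$ if, whenever $x_n\to x$ and $y_n\in M(x_n)$, a subsequence of $(y_n)$ converges to a point of $M(x)$. The *marginal function rule* is:

**(M)** Let $f(\bar x)$ be finite. Suppose that, for every $x$ in a neighborhood $U$ of $\bar x$, the mapping $M$ is semicompact at $x$, and $M(x)\ne\emptyset$ if $f(x)<\infty$. Then
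$$\partial f(\bar x)\times\{0\}\subset\bigcup_{\bar y\in M(\bar x)}\partial\varphi(\bar x,\bar y).$$

For $\partial_G$ these are Theorems 10.13 and 10.14 of [8]. The hypotheses of (M) make $f$ l.s.c. near $\bar x$.

For indicators, (2.1) amounts to $d_{\cap S_i}\le K\sum d_{S_i}$ near $\bar x$, because $d_{\operatorname{epi}\operatorname{Ind}_S}(x,\alpha)=d_S(x)+\alpha^-$. Condition (2.1) is automatic for two summands when $f_2$ is Lipschitz near $\bar x$, say with constant $C$. Indeed, if $(u_i,\beta_i)\in\operatorname{epi}f_i$ with $u_i$ near $\bar x$, then $(u_1,\beta_1+\beta_2+C\|u_1-u_2\|)\in\operatorname{epi}f$.

We use the following facts from [8].

**(G1)** On locally Lipschitz functions, $\partial_G$ is a tight subdifferential and obeys the sum rule. For such a function $g$, the mapping $x\mapsto\partial_Gg(x)$ has weak\*-compact values and is norm-to-weak\* upper semicontinuous. (Propositions 10.2 and 10.4, formula (10.3).)

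**(G2)** $N_G(S,x)=\bigcup_{\lambda>0}\lambda\partial_Gd_S(x)$. Moreover, $x^*\in\partial_Gf(x)$ if and only if $(x^*,-1)\in N_G(\operatorname{epi}f,(x,f(x)))$. (Proposition 10.10, Definition 10.11.)

**(F)** Suppose a finite sum of Lipschitz functions on a finite dimensional space has a local minimum. Then the summands have Fréchet subgradients, at nearby points, whose sum is arbitrarily small. (Theorem 9.10(a).)

## 3 Controlled subdifferentials

A *probe* in $X$ is a sequence $(u_n,r_n)$ in $X\times(0,\infty)$ converging to $(0,0)$. A *modification* of a probe is obtained by passing to a subsequence and then replacing $(u_n,r_n)$ by $(u_n+O(r_n),cr_n)$, with a constant $c>0$.

**Definition 3.1.** A *control* $\mathcal A$ declares certain sets of probes in each Banach space *admissible*, subject to three conditions.

- (A1) The set of all probes with $u_n\equiv0$ is admissible.
- (A2) If $\mathcal P$ is admissible, so is every set of modifications of members of $\mathcal P$.
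- (A3) A bounded linear operator $A:X\to Y$, acting by $(u_n,r_n)\mapsto(Au_n,r_n)$, maps admissible sets to admissible sets. If $A$ is onto, every admissible set in $Y$ is the image of an admissible set in $X$.

Some controls also satisfy the following condition.

- (A4) A set of probes in $X\times\mathbb R$ is admissible whenever its projection to $X$ is.

The *trivial control* admits all sets of probes.

**Definition 3.2.** Let $f(\bar x)$ be finite. We write $x^*\in\partial_{\mathcal A}f(\bar x)$ if there are $\lambda>0$ and an admissible set $\mathcal P$ with the following property. For every $L\in\mathcal F(X)$ and $\varepsilon>0$, the set $\mathcal P$ contains a probe $(x_n-\bar x,r_n)$ such that $f(x_n)\to f(\bar x)$ and
$$f(x_n+h)\ge f(x_n)+\langle x^*,h\rangle-\lambda d_L(h)-\varepsilon r_n\qquad(h\in X,\ \|h\|\le r_n).\tag{3.1}$$
If $f(\bar x)=+\infty$, the set $\partial_{\mathcal A}f(\bar x)$ is empty.

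**Remark 3.3.** It suffices to consider a cofinal family of subspaces $L$, small $\varepsilon$ and large $n$. By (A2), it also suffices to prove (3.1) for $\|h\|\le cr_n$ with the error $C\varepsilon r_n$, where $c,C>0$ may depend on $L$ but not on $\varepsilon$.

If $f$ is Lipschitz near $\bar x$, it suffices to check (3.1) for $h\in L$. To pass to all $h$ with $\|h\|\le r_n/2$, compare $h$ with a nearest point of $L$, and take for $\lambda$ a Lipschitz constant of $f-x^*$.

**Lemma 3.4.** If (3.1) holds and $f(x_n)\to f(\bar x)$, there are $w_n\to\bar x$ with $f(w_n)\to f(\bar x)$ such that, for large $n$, the point $w_n$ is a local minimizer of
$$f-x^*+\lambda d_L(\cdot-w_n)+2\varepsilon\|\cdot-w_n\|.$$

*Proof.* On the closed ball of radius $r_n$ about $x_n$, consider
$$\psi(u)=f(u)-\langle x^*,u-x_n\rangle+\lambda d_L(u-x_n).$$
We have $\psi(x_n)\le\inf\psi+\varepsilon r_n$. Ekeland's principle gives a $w_n$ with $\|w_n-x_n\|\le r_n/2$ and $\psi(w_n)\le\psi(x_n)$ that minimizes $\psi+2\varepsilon\|\cdot-w_n\|$ on the ball. Hence $f(w_n)-f(x_n)=O(r_n)$. The assertion follows from $d_L(u-x_n)\le d_L(w_n-x_n)+d_L(u-w_n)$. ∎

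**Lemma 3.5** (Passage to the epigraph). The following statements are equivalent.

(i) $x^*\in\partial_{\mathcal A}f(\bar x)$.

(ii) There are $\lambda>0$ and an admissible set $\mathcal P$ in $X$ with the following property. For all $L$ and $\varepsilon$, there are a probe $(x_n-\bar x,r_n)$ in $\mathcal P$ and numbers $\alpha_n\ge f(x_n)$, with $\alpha_n\to f(\bar x)$, such that
$$\langle x^*,h\rangle-\xi\le\lambda d_L(h)+\varepsilon r_n\tag{3.2}$$
whenever $\|h\|+|\xi|\le r_n$ and $(x_n+h,\alpha_n+\xi)\in\operatorname{epi}f$.

(iii) The same holds with the last requirement replaced by
$$\langle x^*,h\rangle-\xi\le\lambda d_{\operatorname{epi}f}(x_n+h,\alpha_n+\xi)+\varepsilon r_n\qquad(h\in L,\ \|h\|+|\xi|\le r_n).\tag{3.3}$$

In (ii) and (iii) one may take $\alpha_n=f(x_n)$.

*Proof.* Clearly (i) implies (ii) with $\alpha_n=f(x_n)$. We drop the index $n$ in the estimates below.

Assume (ii). Let $h\in L$ and $\|h\|+|\xi|\le r/3$. Take a point $(x+h',\alpha+\xi')\in\operatorname{epi}f$ at a distance $d'<2r/3$ from $(x+h,\alpha+\xi)$. Then (3.2) applies to $(h',\xi')$, and $d_L(h')\le d'$. Therefore
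$$\langle x^*,h\rangle-\xi\le(\lambda+\|x^*\|+1)d'+\varepsilon r .$$
Taking the infimum over such points proves (iii).

Assume (iii), with $\varepsilon\le1/4$, and put $\mu=\lambda+\|x^*\|$. Let $h\in X$ satisfy $(2+\mu+\|x^*\|)\|h\|\le r/2$. Let $h'$ be a nearest point to $h$ in $L$, and put
$$\xi=\langle x^*,h\rangle-\mu d_L(h)-2\varepsilon r .$$
Then $\|h'\|+|\xi|\le r$ and $\langle x^*,h'\rangle-\xi\ge\lambda d_L(h)+2\varepsilon r$. By (3.3), $d_{\operatorname{epi}f}(x+h',\alpha+\xi)>d_L(h)$. Consequently
$$f(x+h)>\alpha+\xi\ge f(x)+\xi .$$
For $h=0$ this also shows that $f(x_n)>\alpha_n-2\varepsilon r_n$, so $f(x_n)\to f(\bar x)$. Thus (i) holds. ∎

**Lemma 3.6** (Approximate projection). Suppose that
$$\lambda d_S(w+z)\ge\lambda d_S(w)+\langle z^*,z\rangle-\eta\qquad(z\in Q).$$
If $s\in S$ and $\lambda\|s-w\|\le\lambda d_S(w)+\eta$, then $\langle z^*,z\rangle\le\lambda d_S(s+z)+2\eta$ for all $z\in Q$.

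*Proof.* Use $d_S(s+z)\ge d_S(w+z)-\|s-w\|$. ∎

**Theorem 3.7.** For every control, $\partial_{\mathcal A}$ is a tight subdifferential and $\partial_F\subset\partial_{\mathcal A}\subset\partial_G$. The trivial control gives $\partial_G$. Under (A4), $\partial_{\mathcal A}$ is geometrically consistent.

*Proof.* Properties (S1) and (S2) are clear. Taking $x_n=\bar x$ gives $\partial_F\subset\partial_{\mathcal A}$, hence (S4) and one inclusion in (S3). Property (S6) follows from (3.1) with $h\in L$. Tightness follows from Lemma 3.4.

If $f$ is convex, the minima in Lemma 3.4 are global. Given $v$, take $L\ni v-\bar x$, and let first $n\to\infty$ and then $\varepsilon\to0$. We get $f(v)\ge f(\bar x)+\langle x^*,v-\bar x\rangle$, which completes (S3).

For (S5b), lower semicontinuity shows that convergence of the values of the sum implies convergence of the values of both summands. It remains to restrict (3.1) to increments in one variable and to project the probes by (A3).

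In (S5a), only the case $f=g\circ A$ needs an argument. Choose $C\ge\max\{1,\|A\|\}$ such that every $v\in Y$ has a preimage of norm at most $C\|v\|$. If $y^*\in\partial_{\mathcal A}g(A\bar x)$, lift the probes by (A3) and use $d_{AL}(Ah)\le Cd_L(h)$. This gives $A^*y^*\in\partial_{\mathcal A}f(\bar x)$.

Conversely, let $x^*\in\partial_{\mathcal A}f(\bar x)$. Applying (3.1) to lines in $\ker A$ shows that $x^*$ vanishes on $\ker A$, so $x^*=A^*y^*$. Given $L'\in\mathcal F(Y)$, choose a linear right inverse $R:L'\to X$ of $A$ and put $L=RL'$. For $v\in Y$, take a nearest point $v'\in L'$ and a preimage $h'$ of $v-v'$ with $\|h'\|\le Cd_{L'}(v)$. Then $h=Rv'+h'$ satisfies
$$Ah=v,\qquad d_L(h)\le Cd_{L'}(v),\qquad\|h\|\le(2\|R\|+C)\|v\|.$$
By (A3) and Remark 3.3, $y^*\in\partial_{\mathcal A}g(A\bar x)$, with the constant $C\lambda$.

We now compare with $\partial_G$. Put $\bar z=(\bar x,f(\bar x))$ and $z^*=(x^*,-1)$. Suppose that (iii) of Lemma 3.5 holds, and let $g=\lambda d_{\operatorname{epi}f}$. By Remark 3.3, Lemma 3.4 applies to $g$ and $z^*$, with the subspace $L\times\mathbb R$ and with $2\varepsilon$ in place of $\varepsilon$. By (G1), there are $w_n\to\bar z$ such that
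$$z^*\in\partial_Gg(w_n)+(L\times\mathbb R)^\perp+4\varepsilon B_{(X\times\mathbb R)^*}.$$
As $L$ and $\varepsilon$ are arbitrary, upper semicontinuity gives $z^*\in\partial_Gg(\bar z)$. So $x^*\in\partial_Gf(\bar x)$ by (G2).

Conversely, let $z^*\in\partial_G(\lambda d_{\operatorname{epi}f})(\bar z)$. Tightness on $L\times\mathbb R$, followed by Lemma 3.6, gives (iii) for the trivial control.

Finally assume (A4). The subspaces $L\times\mathbb R$ are cofinal in $\mathcal F(X\times\mathbb R)$. So $(x^*,\gamma)$ is normal to $\operatorname{epi}f$ at $\bar z$ exactly when (ii) holds with $\gamma\xi$ in place of $-\xi$. This proves (c) of Definition 2.2. For (a), take $h=0$ and $\xi=r_n$. For (b), with Lipschitz constant $K$, take $h\in L$ of norm $r_n/(1+K)$ and $\xi=K\|h\|$. ∎

## 4 The sum rule

**Definition 4.1.** A sum $f=f_1+\dots+f_k$, finite at $\bar x$, is *$\mathcal A$-qualified* at $\bar x$ if there is a $K>0$ such that
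$$d_{\operatorname{epi}f}\Big(x_n,\sum_i\alpha_{in}\Big)\le K\sum_id_{\operatorname{epi}f_i}(x_n,\alpha_{in})+o(r_n)\tag{4.1}$$
whenever the probe $(x_n-\bar x,r_n)$ belongs to an admissible set and $\alpha_{in}\to f_i(\bar x)$.

Condition (2.1) implies (4.1) for every control.

**Theorem 4.2** (Sum rule). Let $\mathcal A$ be a control and $X$ a Banach space. Let $f_1,\dots,f_k$ be l.s.c. near $\bar x$ and finite at $\bar x$. If their sum $f$ is $\mathcal A$-qualified at $\bar x$, then
$$\partial_{\mathcal A}f(\bar x)\subset\partial_{\mathcal A}f_1(\bar x)+\dots+\partial_{\mathcal A}f_k(\bar x).$$

*Proof.* Let $x^*\in\partial_{\mathcal A}f(\bar x)$. Take $\lambda$ and $\mathcal P$ from Lemma 3.5(iii), with $\alpha_n=f(x_n)$, and put $\Lambda=\lambda K$. Fix $L$, $\varepsilon$ and the corresponding probe. By lower semicontinuity, $f_i(x_n)\to f_i(\bar x)$ for each $i$.

*Step 1: rescaling.* On $L\times\mathbb R$ define
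$$\phi_{in}(h,\xi)=\frac{\Lambda}{r_n}\,d_{\operatorname{epi}f_i}\big(x_n+r_nh,\ f_i(x_n)+r_n\xi\big).$$
These functions are $\Lambda$-Lipschitz and vanish at the origin. After passing to a subsequence, they converge uniformly on bounded sets to functions $\phi_i$.

Fix $(h,\xi_1,\dots,\xi_k)$ in the unit ball of $L\times\mathbb R^k$. By (A2), we may apply (4.1) at the points $x_n+r_nh$, with $\alpha_{in}=f_i(x_n)+r_n\xi_i$. Combining this with (3.3), dividing by $r_n$ and passing to the limit gives
$$\Psi(h,\xi_1,\dots,\xi_k):=\sum_i\big(\phi_i(h,\xi_i)+\xi_i\big)-\langle x^*,h\rangle\ge-\varepsilon .$$

*Step 2: decomposition in the limit.* The function $\Psi+2\varepsilon\|\cdot\|$ vanishes at the origin and is positive on the unit sphere. It therefore has a local minimum inside the unit ball. By (F), there are $z_i\in L\times\mathbb R$ and $(v_i^*,\gamma_i)\in\partial_F\phi_i(z_i)$ with
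$$\Big\|\sum_iv_i^*-x^*|_L\Big\|_{L^*}\le3\varepsilon,\qquad|\gamma_i+1|\le3\varepsilon.\tag{4.2}$$
Extend each $v_i^*$ to a functional on $X$ of norm at most $\Lambda$. For some $c>0$ and all $i$,
$$\phi_i(z_i+z)\ge\phi_i(z_i)+\langle(v_i^*,-1),z\rangle-4\varepsilon c\qquad(z\in L\times\mathbb R,\ \|z\|\le c).$$
For large $n$, the same inequality holds for $\phi_{in}$ with the error $5\varepsilon c$.

*Step 3: return to the epigraphs.* Apply Lemma 3.6 to $\operatorname{epi}f_i$, with the constant $\Lambda$, the point $w=(x_n,f_i(x_n))+r_nz_i$ and $\eta=5\varepsilon cr_n$. We obtain points $(x_{in},\beta_{in})\in\operatorname{epi}f_i$ such that
$$\langle v_i^*,h\rangle-\xi\le\Lambda d_{\operatorname{epi}f_i}(x_{in}+h,\beta_{in}+\xi)+10\varepsilon cr_n\tag{4.3}$$
for $h\in L$ and $\|h\|+|\xi|\le cr_n$.

Since $d_{\operatorname{epi}f_i}(w)\le r_n\|z_i\|$, these points lie within $O(r_n)$ of $(x_n,f_i(x_n))$. Hence $\beta_{in}\to f_i(\bar x)$, and $(x_{in}-\bar x,cr_n)$ is a modification of a member of $\mathcal P$. By (A2), the probes obtained for all $(L,\varepsilon)$ form an admissible set.

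*Step 4: exhaustion of the space.* Direct the pairs $(L,\varepsilon)$ by increasing $L$ and decreasing $\varepsilon$. The bounded net $(v_1^*,\dots,v_k^*)$ has a weak\* cluster point $(x_1^*,\dots,x_k^*)$. By (4.2), $\sum x_i^*=x^*$.

Given $(L_0,\varepsilon_0)$, choose a later pair $(L,\varepsilon)$ for which $\|(v_i^*-x_i^*)|_{L_0}\|\le\varepsilon_0$. Then (4.3) gives (3.3) for $f_i$, $x_i^*$ and $L_0$, with radii $cr_n$ and with $11\varepsilon_0$ in place of $\varepsilon$. By Lemma 3.5, $x_i^*\in\partial_{\mathcal A}f_i(\bar x)$. ∎

**Corollary 4.3.** Every $\partial_{\mathcal A}$ obeys (Σ) and is trusted on all Banach spaces.

*Proof.* The first assertion is a case of Theorem 4.2. If $g$ is Lipschitz and $f+g$ has a finite local minimum at $\bar x$, then (2.1) holds. So (S4) and (Σ) give $0\in\partial_{\mathcal A}f(\bar x)+\partial_{\mathcal A}g(\bar x)$. ∎

## 5 Consequences of the two calculus rules

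In this section $\mathcal X$ is either the class of all Banach spaces or the class of separable ones. We let $\partial$ be any subdifferential on $\mathcal X$ that obeys (Σ) and (M). No closedness of its values or graph is assumed.

### 5.1 A lower bound

We write $g^\circ$ for Clarke's directional derivative.

**Lemma 5.1.** If $g$ is Lipschitz near $x$ and $x^*\in\partial g(x)$, then $\langle x^*,v\rangle\le g^\circ(x;v)$ for all $v$.

*Proof.* Let $v\ne0$ and $a>g^\circ(x;v)$. Near $x$, the difference quotients of $g$ along $v$ lie in $[b,a]$ for some $b<a$. Choose $u^*$ with $\langle u^*,v\rangle=1$. For large $C$, the function $g-\frac{a+b}2u^*$ is $1$-Lipschitz near $x$ for the equivalent norm
$$\tfrac{a-b}2|\langle u^*,h\rangle|+C\|h-\langle u^*,h\rangle v\|.$$
By (S5a) and (S6), $\langle x^*,v\rangle\le a$. ∎

**Lemma 5.2.** Let $X$ and $T=\ell_1(\Gamma)$ belong to $\mathcal X$. Let $Q_\gamma\subset B_X$, $\gamma\in\Gamma$, be nonempty symmetric convex sets, and put
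$$Q(t)=\Big\{\sum_\gamma t_\gamma^+q_\gamma:\ q_\gamma\in Q_\gamma\Big\}\qquad(t\in T).$$
Let $g$ be Lipschitz on $X$, and let $f\ge g$ be l.s.c. Let $D$ be a semicompact mapping from a closed ball about $0\in T$ to nonempty subsets of $X$, with $D(0)=\{\bar x\}$. Suppose that
$$f(x)=g(x)=\min_{x+Q(t)}g\qquad\text{whenever }x\in D(t).$$
Then some element of $\partial f(\bar x)$ vanishes on every $Q_\gamma$.

*Proof.* Let $K>0$ be a Lipschitz constant of $g$, and put $m(t)=-K\|t^-\|$. We first show that $0\in\partial m(0)$.

On the real line, $-|s|$ is the marginal function of $sy+\operatorname{Ind}_{\{-1,1\}}(y)$. The latter function coincides with a convex function near each of the points $(0,\pm1)$. So (M), (S2) and (S3) give $\partial(-|\cdot|)(0)\subset\{-1,1\}$.

By (S5a) and (S5b), every element of $\partial(-\|\cdot\|_T)(0)$ therefore has all coordinates equal to $\pm1$. This set is nonempty, by (Σ) applied to $0=\|\cdot\|-\|\cdot\|$. It is invariant under sign changes of the coordinates, by (S5a). Hence it contains the constant vector $-1$. Since $m(t)=\frac K2(\sum t_\gamma-\|t\|)$, we get $0\in\partial m(0)$.

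Now consider the Lipschitz function
$$\chi(t,x)=m(t)-\inf_{x+Q(t)}g .$$
It is nondecreasing in every direction $(e_\gamma,q)$ with $q\in Q_\gamma$. To see this, let $s>0$. If $t_\gamma\ge0$, then $m(t+se_\gamma)=m(t)$ and
$$x+Q(t)\subset x+sq+Q(t+se_\gamma).$$
If $t_\gamma+s\le0$, then $Q$ does not change, $m$ increases by $Ks$, and the infimum changes by at most $Ks$. A segment crossing $t_\gamma=0$ is split into two.

Let $\Delta$ be the graph of $D$, which is closed, and put
$$\varphi(t,x)=f(x)+\chi(t,x)+d_\Delta(t,x)^2 .$$
Then $\varphi(t,x)\ge m(t)$, with equality exactly on $\Delta$. Near $0$, the marginal function is thus $m$ and the solution mapping is $D$. By (M), $0\in\partial\varphi(0,\bar x)$.

By (Σ) and (S5a), there is an $x^*\in\partial f(\bar x)$ with $(0,-x^*)\in\partial(\chi+d_\Delta^2)(0,\bar x)$. The function $d_\Delta^2$ has strict derivative zero at $(0,\bar x)$. Lemma 5.1, in the direction $-(e_\gamma,q)$, now gives $\langle x^*,q\rangle\le0$ for $q\in Q_\gamma$. The conclusion follows by symmetry of $Q_\gamma$. ∎

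**Theorem 5.3.** Let $f=g+\operatorname{Ind}_S$ on $X\in\mathcal X$, with $g$ Lipschitz and $S$ closed. For every $x^*\in\partial_Gf(\bar x)$ and every separable subspace $E\subset X$, some element of $\partial f(\bar x)$ agrees with $x^*$ on $E$.

*Proof.* We may assume that $x^*=0$. Take increasing subspaces $L_k\in\mathcal F(E)$ whose union is dense in $E$. By Theorem 3.7 and Lemma 3.4, there are $\lambda>0$ and points $x_k\in S$, $x_k\to\bar x$, such that $x_k$ is a local minimizer of
$$f+\lambda d_{L_k}(\cdot-x_k)+k^{-1}\|\cdot-x_k\|.$$
In $Z=X\times\mathbb R$, put $z_k=(x_k,2^{-k})$, $\bar z=(\bar x,0)$ and
$$p_k(h,s)=\lambda d_{L_k}(h)+\frac{\|h\|+|s|}{k},\qquad\psi(z)=-\sup_k\Big(\frac{2^{-k-3}}k-p_k(z-z_k)\Big)^+ .$$
The function $\psi$ is Lipschitz. Its $k$th term vanishes outside the closed ball of radius $2^{-k-3}$ about $z_k$. These balls are pairwise disjoint and do not contain $\bar z$. Consequently, every $z_k$ is a local minimizer of $\tilde f(x,s)=f(x)+\psi(x,s)$, and
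$$\psi^\circ(\bar z;(h,0))\le\limsup_kp_k(h,0)=0\qquad(h\in E).\tag{5.1}$$

Let $C$ be a Lipschitz constant of $g+\psi$, and put $\tilde g(x,s)=g(x)+\psi(x,s)+Cd_S(x)$. Then $\tilde g\le\tilde f$, with equality on $S\times\mathbb R$. By exact penalization, $z_k$ minimizes $\tilde g$ on a closed ball of some radius $r_k$ about $z_k$. We may assume that $r_k$ decreases strictly to $0$.

Apply Lemma 5.2 with $T=\mathbb R$, the single set $B_Z$, and
$$D(t)=\begin{cases}\{\bar z\},&-r_1\le t\le0,\\ \{z_k:r_{k+1}\le t\le r_k\},&0<t\le r_1.\end{cases}$$
Together with (Σ), it gives
$$0\in\partial\tilde f(\bar z)\subset\partial f(\bar x)\times\{0\}+\partial\psi(\bar z).$$
By (5.1) and Lemma 5.1, the resulting element of $\partial f(\bar x)$ vanishes on $E$. ∎

### 5.2 An upper bound

For the reverse inclusion, tightness can be replaced by a condition that involves no nearby points.

**(H)** If $e$ is a real-valued Lipschitz function and $(w^*,0)$ is normal to the graph of $e$ at some point, then $w^*=0$.

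The $G$-subdifferential satisfies (H). To see this, apply (3.1) to the indicator of the graph, with the subspace $L\times\mathbb R$ and the increments $(h,e(w_n+h)-e(w_n))$, $h\in L$.

**Theorem 5.4.** Suppose in addition that $\partial$ is geometrically consistent, and that it is tight or satisfies (H). Then $\partial f(x)\subset\partial_Gf(x)$ for every l.s.c. function $f$ on a space in $\mathcal X$.

*Proof. Step 1: Lipschitz functions.* If $\partial$ is tight, the inclusion for Lipschitz functions follows from Remark 3.3 and Theorem 3.7.

Assume (H) instead. After subtracting a linear functional, it suffices to derive a contradiction from $0\in\partial g(\bar x)\setminus\partial_Gg(\bar x)$, with $g$ Lipschitz.

By Remark 3.3 and Theorem 3.7, there are $L\in\mathcal F(X)$ and $c,\tau>0$ with the following property. Whenever $\|x-\bar x\|\le2\tau$ and $0<r\le\tau$, some $h\in rB_L$ satisfies $g(x+h)\le g(x)-cr$.

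Let $V=C([-\tau,\tau],L)$, and let $\mathcal K\subset V$ be the compact set of $1$-Lipschitz curves vanishing on $[-\tau,0]$. Define a Lipschitz function on $X\times V$ by
$$a(x,v)=\max_{|t|\le\tau}\big(g(x+v(t))+ct\big).$$
If $\|x-\bar x\|\le\tau$, make $n$ successive descent steps from $x$ with $r=\tau/n$, and interpolate linearly. A limit of these curves is a $v\in\mathcal K$ with $a(x,v)=g(x)$.

Put
$$P=\{(y,t,v)\in L\times[-\tau,\tau]\times\mathcal K:\ y=v(t)\},$$
$$\varphi(x,y,t,v)=a(x-y,v)-ct+t^2+\operatorname{Ind}_P(y,t,v).$$
The set $P$ is compact, and $\varphi\ge g(x)+t^2$. Hence, near $\bar x$, the marginal function of $\varphi$ is $g$, and all minimizers have $t=0$ and $y=0$. By (M), $0\in\partial\varphi(\bar x,0,0,v)$ for some $v\in\mathcal K$.

By (S5a), the subgradients of $a(x-y,v)$ have the form $(z^*,-z^*|_L,0,\cdot)$. No other summand depends on $x$. Thus (Σ) forces $z^*=0$ and produces a normal to $P$ at $(0,0,v)$ of the form $(0,c,v^*)$.

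Fix a basis of $L$. The coordinates of $v(t)$ are Lipschitz on $[-\tau,\tau]\times\mathcal K$; extend them to Lipschitz functions $e_i$ on $\mathbb R\times V$. Then $P$ is the intersection of
$$P_0=L\times[-\tau,\tau]\times\mathcal K\quad\text{and}\quad P_i=\{(y,t,v):y_i=e_i(t,v)\},\quad 1\le i\le\dim L .$$
Projecting $(t,v)$ onto $[-\tau,\tau]\times\mathcal K$ and then resetting $y$ shows that $d_P\le C\sum_{i\ge0}d_{P_i}$ for some $C$. So $(0,c,v^*)$ is a sum of normals to the sets $P_i$.

By (S2) and (S5a), the normal to $P_0$ has zero $y$- and $t$-components. Likewise, the normal to $P_i$, $i\ge1$, has zero $y_j$-components for $j\ne i$. Its $y_i$-component must then vanish too, so this normal is zero by (H). This gives $c=0$, a contradiction.

*Step 2: the general case.* Let $S$ be closed and $x^*\in N(S,\bar x)$. By (M), $(x^*,0)$ is normal to $S\times\{0\}$ at $(\bar x,0)$. We have
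$$S\times\{0\}=\operatorname{epi}d_S\cap(X\times\{0\}),\qquad d_S(x)+|\alpha|\le d_{\operatorname{epi}d_S}(x,\alpha)+2|\alpha| .$$
By (Σ), some pair $(x^*,\gamma)$ is normal to $\operatorname{epi}d_S$ at $(\bar x,0)$. Geometric consistence gives either $x^*=0$, or $\gamma<0$ and $x^*\in|\gamma|\partial d_S(\bar x)$. By Step 1 and (G2), $x^*\in N_G(S,\bar x)$. Applying this locally to epigraphs proves the theorem. ∎

# Part 2. Special theory

## 6 Linear and essentially linear subdifferentials

**Definition 6.1.** The *linear control* admits a set of probes if each member satisfies $\|u_n\|=O(r_n)$. The *essentially linear control* admits it if there is one subspace $V\in\mathcal F(X)$ such that each member satisfies $d_V(u_n)=O(r_n)$. The constants may depend on the probe. We denote the corresponding subdifferentials by $\partial_\ell$ and $\partial_e$.

Conditions (A1), (A2) and the first part of (A3) are immediate in both cases. Linear probes are lifted by the open mapping theorem. To lift an essentially linear probe, write $u_n=v_n+O(r_n)$ with $v_n\in V$. Lift $v_n$ by a fixed linear right inverse on $V$, and lift the remainder by the open mapping theorem. The essentially linear control also satisfies (A4), with the subspace $V\times\mathbb R$.

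**Theorem 6.2.** The subdifferential $\partial_\ell$ is tight, is contained in $\partial_G$, and is trusted on all Banach spaces. It has the following further properties.

(a) If $f$ is l.s.c. near $\bar x$ and Fréchet differentiable at $\bar x$, then $\partial_\ell f(\bar x)=\{f'(\bar x)\}$. In particular, $\partial_\ell\ne\partial_G$ on every nonzero space.

(b) Let $f_1,\dots,f_k$ be l.s.c. near $\bar x$ and finite at $\bar x$, and let $f$ be their sum. Suppose that, for $x$ near $\bar x$ and $\alpha_i$ near $f_i(\bar x)$,
$$d_{\operatorname{epi}f}\Big(x,\sum_i\alpha_i\Big)\le K\sum_id_{\operatorname{epi}f_i}(x,\alpha_i)+\omega(\|x-\bar x\|),\tag{6.1}$$
where $\omega(0)=0$ and $\omega(s)=o(s)$ as $s\downarrow0$. Then $\partial_\ell f(\bar x)\subset\sum_i\partial_\ell f_i(\bar x)$.

*Proof.* The first assertions are Theorem 3.7 and Corollary 4.3.

In (a), along a linear probe we have $f(x_n+h)-f(x_n)=\langle f'(\bar x),h\rangle+o(r_n)$, uniformly for $\|h\|\le r_n$. So (3.1) gives $\|(x^*-f'(\bar x))|_L\|\le\varepsilon$ for all $L$ and $\varepsilon$. The derivative itself belongs to $\partial_Ff(\bar x)\subset\partial_\ell f(\bar x)$.

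The function $s^2\sin(1/s)$ has derivative $0$ and $G$-subdifferential $[-1,1]$ at the origin. Composing it with a nonzero functional shows that $\partial_\ell\neq\partial_G$.

In (b), $\omega(\|x_n-\bar x\|)=o(r_n)$ along every linear probe, so Theorem 4.2 applies. ∎

At a local minimum of the sum, (6.1) therefore gives $0\in\sum\partial_\ell f_i(\bar x)$. This has a weaker hypothesis and a stronger conclusion than the necessary condition supplied by [8, Theorem 10.13].

**Example 6.3.** In $\mathbb R^2$, let $S_1$ be the horizontal axis and $S_2$ the graph of $s^3\sin(\pi/s)$. Their intersection is $S=\{0,\pm1,\pm\frac12,\dots\}\times\{0\}$. We have $d_S(s,t)\le d_{S_1}(s,t)+s^2$ for $|s|\le1$, so the indicators satisfy (6.1) at the origin. However, $N_G(S,0)=\mathbb R^2$, while $N_G(S_i,0)=\{0\}\times\mathbb R$. Thus (6.1) is strictly weaker than (2.1), and it does not suffice for the sum rule for $\partial_G$.

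**Theorem 6.4.** The subdifferential $\partial_e\subset\partial_G$ is tight, geometrically consistent and trusted on all Banach spaces, and it obeys (Σ). On every infinite dimensional Banach space $X$ there is a $1$-Lipschitz function $g$ with
$$\partial_eg(0)=\{0\},\qquad\partial_Gg(0)=B_{X^*}.$$

*Proof.* Only the example remains to be given. Take unit vectors $v_k$ at mutual distances at least $1$, and put
$$g(x)=-\sup_{k\ge1}\big(16^{-k}-\|x-4^{-k}v_k\|\big)^+ .$$
The terms are supported in disjoint balls. Near $4^{-k}v_k$, the function $g$ is a translate of the norm plus a constant. Hence $\partial_Gg(0)=B_{X^*}$ by (G1).

Let $V\in\mathcal F(X)$. Bounded subsets of $V$ are totally bounded, so $d_V(v_k)\ge1/3$ for all large $k$. On the $k$th ball we then have $d_V\ge4^{-k}/3-16^{-k}$ and $|g|\le16^{-k}$. Thus $g(x)=o(d_V(x))$ as $x\to0$.

If $d_V(x_n)=O(r_n)$ along a probe, it follows that $g=o(r_n)$ uniformly on the ball of radius $r_n$ about $x_n$. Now (3.1) forces $x^*=0$. Taking $V=\{0\}$ also shows that $g'(0)=0$, so $0\in\partial_eg(0)$. ∎

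By Theorem 5.3, neither $\partial_\ell$ nor $\partial_e$ obeys (M) on the class of separable spaces.

## 7 The compactly controlled subdifferential

**Definition 7.1.** A set $\Omega\subset X\times(0,\infty)$ is *asymptotically compact* if, whenever $(u_j,r_j)\in\Omega$ and $r_j\to0$, the sequence $(u_j)$ has a norm convergent subsequence. The *compact control* admits $\mathcal P$ if one asymptotically compact set contains all but finitely many terms of each probe in $\mathcal P$. We denote the corresponding subdifferential by $\partial_c$.

This is a control and satisfies (A4). For (A1), use $\{0\}\times(0,\infty)$. For (A2), replace $\Omega$ by the asymptotically compact set
$$\{(v,s):\ r\le\sqrt s\ \text{ and }\ \|v-u\|\le\sqrt s\ \text{ for some }(u,r)\in\Omega\}.$$
For (A3), note that continuous maps of the first component preserve asymptotic compactness. By the Bartle–Graves theorem, a bounded linear surjection has a continuous right inverse vanishing at $0$. For (A4), let the additional real coordinate range over $[-1,1]$.

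For $V\in\mathcal F(X)$, the set $\{(u,r):\|u\|\le1,\ d_V(u)\le\sqrt r\}$ is asymptotically compact. Hence $\partial_e\subset\partial_c$.

**Theorem 7.2.** On the class of l.s.c. functions on all Banach spaces, $\partial_c$ is a tight, geometrically consistent and trusted subdifferential that obeys both (Σ) and (M). It is contained in $\partial_G$, and the inclusion is strict for some Lipschitz function on $\ell_\infty$.

*Proof.* By Theorem 3.7 and Corollary 4.3, it remains to prove (M) and strictness.

*The marginal function rule.* Assume the hypotheses of (M), with $U$ closed. The set $M(\bar x)$ is compact. Let $x^*\in\partial_cf(\bar x)$, with constant $\lambda$ and asymptotically compact set $\Omega$.

For given $L$ and $\varepsilon$, consider all probes $(x_n-\bar x,r_n)$ with terms in $\Omega$ such that $x_n\in U$, $f(x_n)\to f(\bar x)$ and (3.1) holds. Let $Y(L,\varepsilon)$ be the set of limits of convergent sequences $y_n\in M(x_n)$ associated with such probes. By semicompactness, this is a nonempty subset of $M(\bar x)$. It is closed by a diagonal argument, and it decreases as $L$ increases and $\varepsilon$ decreases. Hence all these sets have a common point $\bar y$.

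For each $(L,\varepsilon)$, choose such sequences with $y_n\to\bar y$. Then $\varphi(x_n,y_n)\to\varphi(\bar x,\bar y)$. For every $L'\in\mathcal F(Y)$ and $\|(h,v)\|\le r_n$,
$$\varphi(x_n+h,y_n+v)\ge f(x_n+h)\ge\varphi(x_n,y_n)+\langle x^*,h\rangle-\lambda d_{L\times L'}(h,v)-\varepsilon r_n .$$
All the resulting probes have their terms in the set
$$\{((x-\bar x,y-\bar y),r):\ (x-\bar x,r)\in\Omega,\ x\in U,\ y\in M(x)\}.$$
This set is asymptotically compact, because $\Omega$ is and $M$ is semicompact at every point of $U$. Therefore $(x^*,0)\in\partial_c\varphi(\bar x,\bar y)$. The same argument with $\Omega=X\times(0,\infty)$, and without the last compactness check, proves (M) for $\partial_G$.

*Strictness.* We work in $\ell_\infty(\mathbb N^2)$, where $\mathbb N=\{1,2,\dots\}$. For $j=(k,m)$, let $e_j$ be the unit coordinate vector and put
$$a_j=4^{-k}e_j,\qquad p_j(h)=|h(j)|+\|h\|/k,\qquad\rho_j=4^{-k-m}/k .$$
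Define the $2$-Lipschitz function
$$g(x)=-\sup_j\big(\rho_j-p_j(x-a_j)\big)^+ .$$
The $j$th term vanishes outside the closed ball $B_j$ of radius $4^{-k-m}$ about $a_j$. These balls are pairwise disjoint. For fixed $k$, their mutual distances are at least $4^{-k}/2$.

The functional $h\mapsto h(j)$ belongs to $\partial_Gg(a_j)$. Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. By (G1), the functional
$$\langle x^*,h\rangle=\lim_{k\to\mathcal U}\ \lim_{m\to\mathcal U}h(k,m)$$
belongs to $\partial_Gg(0)$.

Suppose that $x^*\in\partial_cg(0)$, with asymptotically compact set $\Omega$. Put
$$J=\{j:\ x\in B_j\text{ and }r\le2\rho_j\text{ for some }(x,r)\in\Omega\}.$$
By asymptotic compactness, $J$ contains only finitely many pairs $(k,m)$ for each $k$. So the characteristic function $h$ of $\mathbb N^2\setminus J$ satisfies $\langle x^*,h\rangle=1$.

Apply (3.1) with $L=\mathbb Rh$ and $\varepsilon=1/2$. We find $(x,r)\in\Omega$, with $x$ arbitrarily close to $0$, such that
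$$g(x+rh)\ge g(x)+r/2.\tag{7.1}$$
Since $g\le0$, we have $g(x)\le-r/2$. Hence $x\in B_j$ and $r\le2\rho_j$ for some $j=(k,m)$. Thus $j\in J$ and $h(j)=0$. If $x$ is close enough to $0$, then $k\ge3$, and
$$g(x+rh)\le p_j(x+rh-a_j)-\rho_j\le g(x)+rp_j(h)\le g(x)+r/3 .$$
This contradicts (7.1). ∎

## 8 The G-subdifferential and the limiting Fréchet subdifferential

The nonseparable space in Theorem 7.2 cannot be avoided.

**Theorem 8.1** (Uniqueness). Let $\partial$ be a geometrically consistent subdifferential on the class of separable Banach spaces, obeying (Σ) and (M). The following are equivalent:

(a) $\partial$ is tight;

(b) $\partial$ satisfies (H);

(c) $\partial f(x)=\partial_Gf(x)$ for every l.s.c. function $f$ on a separable space and every $x$.

*Proof.* Theorem 5.3, with $E=X$, gives $N_G(S,x)\subset N(S,x)$ for every closed set $S$. By geometric consistence, $\partial_G\subset\partial$. Under (a) or (b), Theorem 5.4 gives the reverse inclusion. Conversely, $\partial_G$ is tight and satisfies (H). ∎

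On Asplund spaces, both rules also hold for the limiting Fréchet subdifferential $\partial_{LF}$ [8, Theorems 9.10 and 9.11]. It consists of the sequential weak\* limits of Fréchet subgradients at points $x_n\to x$ with $f(x_n)\to f(x)$. This calculus has no extension to all Banach spaces.

**Theorem 8.2.** There is a Lipschitz function $g$ on the Asplund space $C[0,\omega_1]$ with $0\notin\partial_{LF}g(0)$, such that $0\in\partial g(0)$ for every subdifferential $\partial$ obeying (Σ) and (M) on all Banach spaces.

*Proof.* Put $g(x)=\min x-x(\omega_1)$. For $\alpha<\omega_1$, let $h_\alpha$ be the characteristic function of $[0,\alpha]$.

Every $x\in C[0,\omega_1]$ is eventually constant, so it attains its minimum at some $\alpha<\omega_1$. The functional $\delta_\alpha-\delta_{\omega_1}$ majorizes $g$ and agrees with it at $x$. It is therefore the only possible Fréchet subgradient of $g$ at $x$. Any sequence of such indices is bounded by some $\beta<\omega_1$, and all the corresponding functionals equal $1$ at $h_\beta$. Hence $0\notin\partial_{LF}g(0)$.

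Now apply Lemma 5.2 with $f=g$ and
$$T=\ell_1(\omega_1),\qquad Q_\alpha=[-1,1]h_\alpha,\qquad D(t)=\Big\{\sum_\alpha t_\alpha^+h_\alpha\Big\}.$$
Every function in $D(t)+Q(t)$ is nonnegative and vanishes at $\omega_1$, so $g=0$ on this set. We obtain an $x^*\in\partial g(0)$ that vanishes at every $h_\alpha$.

The function $g$ is invariant under addition of constants, so $x^*$ also vanishes on constants by Lemma 5.1. The constants and the $h_\alpha$ span a dense subspace, by the Stone–Weierstrass theorem. Thus $x^*=0$. ∎

## 9 Comments

**1.** The axioms, tightness and the metric qualification condition are Ioffe's [6, 7, 8]. So is the method of working on finite dimensional subspaces and then using weak\* compactness. The use of distance functions to pass from Lipschitz to l.s.c. functions goes back to Clarke. Lemma 3.6 plays the role of the approximate projection theorems of [8]. For the trivial control, Theorems 3.7 and 4.2 recover Theorems 10.12 and 10.13 of [8].

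**2.** The idea of keeping the radius of support comparable to the distance from the reference point is due to Treiman [12, 13]. The linear control is a version of it that needs no smoothness of the space. In finite dimensions, Gfrerer [4] also sharpens limiting optimality conditions by linearizing first. Other work on qualification conditions, such as [1, 3, 9], concerns the standard normal cones. The contribution of §§4, 6 and 7 is a calculus for smaller objects, for l.s.c. functions on arbitrary Banach spaces, under the metric qualification condition or a weaker one.

**3.** The minimality and uniqueness theorems of [5, 7, 8, 11] assume topological or sequential robustness, that is, closedness of the graph. They are consistent with Theorem 7.2, since $\partial_c$ does not have a topologically closed graph. In Theorem 8.1 the marginal function rule takes the place of robustness. The space $C[0,\omega_1]$ is a known source of examples separating sequential from topological limiting subdifferentials; see Borwein and Fitzpatrick [2]. What Theorem 8.2 adds is that the calculus rules force the additional subgradient.

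**4.** We do not show that $\partial_c$ is the least subdifferential obeying both rules on all Banach spaces, and we do not know whether a least one exists. The proof of (M) for $\partial_c$ uses semicompactness on a neighborhood, as assumed in [8, Theorem 10.14]. We make no claim about the variants with a hypothesis at the reference point only, such as [8, Remark 10.15]. We also leave open whether property (a) of Theorem 6.2 can be combined with (Σ) and geometric consistence.

## Bibliography

[1] M. Bivas, M. Krastanov and N. Ribarska, On tangential transversality, arXiv:1810.01809.

[2] J. M. Borwein and S. Fitzpatrick, Weak\* sequential compactness and bornological limit derivatives, *J. Convex Anal.* 2 (1995), 59–67.

[3] M. Benko and P. Mehlitz, Calmness and calculus: two basic patterns, arXiv:2008.07114.

[4] H. Gfrerer, Linearized M-stationarity conditions for general optimization problems, *Set-Valued Var. Anal.* 27 (2019), 819–840.

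[5] A. D. Ioffe, Approximate subdifferentials and applications. I. The finite-dimensional theory, *Trans. Amer. Math. Soc.* 281 (1984), 389–416.

[6] A. D. Ioffe, Approximate subdifferentials and applications 3: the metric theory, *Mathematika* 36 (1989), 1–38.

[7] A. D. Ioffe, Variational analysis and mathematical economics 1: Subdifferential calculus and the second theorem of welfare economics, *Adv. Math. Econ.* 12 (2009), 71–95.

[8] A. D. Ioffe, On the theory of subdifferentials, *Adv. Nonlinear Anal.* 1 (2012), 47–120.

[9] P. Mehlitz, Asymptotic stationarity and regularity for nonsmooth optimization problems, arXiv:2006.09734.

[10] P. Michel and J.-P. Penot, Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes, *C. R. Acad. Sci. Paris Sér. I Math.* 298 (1984), 269–272.

[11] B. S. Mordukhovich and Y. Shao, Nonsmooth sequential analysis in Asplund spaces, *Trans. Amer. Math. Soc.* 348 (1996), 1235–1280.

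[12] J. S. Treiman, The linear nonconvex generalized gradient and Lagrange multipliers, *SIAM J. Optim.* 5 (1995), 670–680.

[13] J. S. Treiman, The linear generalized gradient in infinite dimensions, *Nonlinear Anal.* 48 (2002), 427–443.
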